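\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathrm{Id}}
\allowdisplaybreaks

\title{Network Formation Games with Private Fixed Effects and an Unknown Shock Distribution:\\ Minimax Rates and Efficient Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\centerline{\textbf{Abstract}}
Estimators of network formation games with incomplete information usually take the distribution of the link shocks as known. This paper determines what that knowledge is worth in the game of Wu (2024), where agents have finitely many observed types, a private fixed effect, and preferences over the links of others. I assume a rank condition and that the fixed effect has a density bounded above and below on a long enough interval. On the relevant range, the unknown shock distribution function has H\"older smoothness $\alpha\geq1$ and slope bounded below. The payoff parameters are then point identified up to scale, although every covariate is discrete. In one network with $n$ agents and expected degree of order $d\geq\ln n$, their minimax rate of estimation is $n^{-1/2}+(d\ln n)^{-\alpha/2}$. I also find the exact rate for $1\leq d<\ln n$. Suppose $d\ln n/n^{1/\alpha}\to\infty$, as in every dense network. Under a nondegeneracy condition, an explicit estimator is then asymptotically normal and attains the efficiency bound of the model in which the shock distribution is known. If the ratio tends to zero, uniform root-$n$ estimation is impossible, although it remains possible under logit shocks.

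\section{Introduction}

A policy that changes the incentives to form links also changes the network through which information and behavior spread. Predicting this change requires estimates of the payoffs behind the links, and these must often come from one large network.

Wu (2024) studies a model in which payoffs depend on the links of others and agents differ in ways that only they observe. The model adds fixed effects, as in Graham (2017), to the incomplete information framework of Leung (2015) and Ridder and Sheng (2022). In equilibrium, agent $i$ links to $j$ according to
\begin{align}
G_{ij}=\mathbf 1\{\theta_{X_iX_j}+A_i\geq\varepsilon_{ij}\},\qquad \theta_{st}=Z_{st}(q)'\beta. \label{rule}
\end{align}
Here $X_i$ is a discrete public type, $A_i$ is a private fixed effect, and $Z_{st}(q)$ collects homophily terms and functions of the equilibrium beliefs $q$. Wu leaves the distribution of $A_i$ unspecified, assumes that the distribution function $F$ of $\varepsilon_{ij}$ is logistic, and proposes an estimator with rate $n^{-1/2}$.

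The logit assumption looks indispensable. With discrete regressors and an unknown error distribution, a binary choice model typically only bounds its coefficients (Manski, 1988; Komarova, 2013). In two-period panels with fixed effects, the information bound is zero outside the logit case (Chamberlain, 2010). Even with continuous regressors and no fixed effects, not knowing $F$ generally lowers efficiency (Cosslett, 1987).

I show that in a dense network the assumption can be dropped at no first-order cost, and I find how sparse the network must be before it matters. I assume a rank condition and that the fixed effects are spread over a long enough interval. For the estimation results, their density is bounded above and below there, and $F$ has smoothness $\alpha\geq1$ and slope bounded below on the relevant range. Let $d$ denote the order of the expected degree.
\begin{enumerate}
\item The vector $\beta$ is point identified up to scale (Theorem \ref{id}).
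\item Its minimax rate is $n^{-1/2}+(d\ln n)^{-\alpha/2}$ for $d\geq\ln n$. The exact rate is also found for smaller $d$, and equals $(\ln\ln n/\ln n)^\alpha$ for bounded degrees (Theorems \ref{upper} and \ref{lower}).
\item Suppose $d\ln n/n^{1/\alpha}\to\infty$ and a nondegeneracy condition holds, which requires nonzero reciprocity. Then an explicit estimator is as efficient as any estimator that knows $F$ (Theorem \ref{eff}). It is adaptive in the sense of Bickel (1982).
\end{enumerate}
In a dense network, the third result needs only a shock density that is locally bounded above and below.

The fixed effects make this possible. As $A_i$ varies, an agent's probabilities of linking to two given types trace out a curve. On the unknown scale $F^{-1}$, this curve is a translation by a difference of two indices. Two translations can be compared without knowing the scale: step up with one, step down with the other, and count the steps of each kind needed to stay in place. In a dense network this comparison is more accurate than the $n^{-1/2}$ error in the estimated beliefs, an error that is present whether or not $F$ is known.

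Several ingredients have precedents. The step count is a Poincar\'e rotation number. Recovering a scale from finitely many translations goes back at least to Levine (1970), and D'Haultf\oe uille and F\'evrier (2015) use related dynamical arguments for discrete instruments. The resolution $(d\ln n)^{-1/2}$, and the use of Chebyshev polynomials and moment matching to establish it, appear for binomial mixtures in Vinayak et al.\ (2019). My curve estimator adapts the errors-in-variables regression of Delaigle, Fan and Carroll (2009). The final step is asymptotic least squares, as in Pesendorfer and Schmidt-Dengler (2008). To my knowledge, the minimax rate and the adaptivity result are new, as is the construction of indistinguishable equilibria behind the lower bound.

Among network papers with unknown $F$, the closest is Gao (2020), who proves identification in the nonstrategic model
\begin{align*}
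G_{ij}=\mathbf 1\{w(X_i,X_j)+A_i+A_j\geq\varepsilon_{ij}\}.
\end{align*}
There the second fixed effect supplies a continuum of translations, whereas (\ref{rule}) supplies finitely many. Candelaria (2020) estimates a nonstrategic model using a special regressor, and Zeleneev (2026) allows nonparametric latent heterogeneity. For pairwise stable networks with link interdependence, Gao, Li and Xu (2026) derive identifying restrictions with fixed effects, and Gao and Li (2026) give finite-sample inference without them.

Section 2 presents the model and the identification result. Section 3 defines the estimator, Section 4 states its properties and the lower bounds, and Section 5 concludes.

\section{The Model}

There are $n$ agents with public types $X_i\in\{1,\dots,T\}$, where $T$ is fixed. All statements are conditional on the types. Let $n_s$ be the number of agents of type $s$, and let $m_{st}=n_t-\mathbf 1\{s=t\}$. Agents choose their directed links simultaneously. Agent $i$ can set $G_{ij}=1$ only if she has the opportunity, denoted $M_{ij}=1$. Her payoff is
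\begin{align*}
\sum_{j\neq i}G_{ij}\Big(W_{X_iX_j}'\beta_1+A_i+\frac{G_{ji}}{\rho}\beta_2+\frac1{n-2}\sum_{k\neq i,j}\frac{G_{jk}}{\rho}\beta_3-\varepsilon_{ij}\Big),
\end{align*}
where the vectors $W_{st}$ and the opportunity rate $\rho=\rho_n\in(0,1]$ are known. The case $\rho=1$ is Wu's game, with the sign of the shock reversed. Smaller $\rho$ gives sparser networks, and dividing by $\rho$ keeps the expected strategic terms of order one. Put $d=\rho\min_{s,t}m_{st}$.

\begin{assumption}\label{a1}
\textbf{(Information)} The variables $A_i,\varepsilon_{ij},M_{ij}$ are mutually independent, with $A_i\sim\mu_{X_i}$, $\varepsilon_{ij}\sim F$ and $M_{ij}\sim\mathrm{Bernoulli}(\rho)$. The function $F$ is continuous and strictly increasing on $\mathbb R$. Agent $i$ privately observes $A_i$ and $(\varepsilon_{ij},M_{ij})_j$. The agents know $\beta$, $F$ and $\mu=(\mu_s)$. The researcher observes only the links and the types.
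\end{assumption}

Suppose that a type-$s$ agent links to a given type-$t$ agent with probability $\rho q_{st}$. Payoffs are additive across an agent's links, so her best response is (\ref{rule}) multiplied by $M_{ij}$, with
\begin{align*}
Z_{st}(q)=\Big(W_{st}',\ q_{ts},\ \sum_u\frac{n_u-\mathbf 1\{u=s\}-\mathbf 1\{u=t\}}{n-2}\,q_{tu}\Big)'.
\end{align*}
A symmetric Bayesian Nash equilibrium is a solution of
\begin{align}
q_{st}=\int F(\theta_{st}+a)\,d\mu_s(a),\qquad \theta_{st}=Z_{st}(q)'\beta. \label{eq}
\end{align}
One exists by Brouwer's theorem. It need not be unique.

\begin{assumption}\label{a2}
\textbf{(Equilibrium)} The data come from a solution of (\ref{eq}) that is selected independently of the private information.
\end{assumption}

Both assumptions are maintained throughout. I condition on the selected equilibrium and call $(\beta,F,\mu,q)$ a \emph{structure}. The scale of payoffs is arbitrary, so the parameter of interest is $\beta^\circ=\beta/\|\beta\|$.

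For an agent $i$ of type $s$, let $p_{it}=F(\theta_{st}+A_i)$ and $p_i=(p_{it})_t$. Let $S_{it}$ count her links to type $t$. Given the fixed effects, the counts are independent and
\begin{align*}
S_{it}\sim\mathrm{Binomial}(m_{st},\rho p_{it}).
\end{align*}
For a triple $e=(s,t,u)$ with $t\neq u$, call $\Delta_e=\theta_{st}-\theta_{su}$ a \emph{contrast}, and let $R=\max_e\Delta_e$. Every agent of type $s$ satisfies
\begin{align}
p_{it}=f_e(p_{iu}),\qquad f_e(x)=F\big(F^{-1}(x)+\Delta_e\big). \label{curve}
\end{align}
Let $D$ be the differencing matrix with $(D\theta)_{st}=\theta_{st}-\theta_{s1}$ for $t\geq2$. Stack the rows $Z_{st}(q)'$ in $Z(q)$ and put $\bar Z(q)=DZ(q)$. Then
\begin{align}
D\theta=\bar Z(q)\beta=DW\beta_1+B(\beta)q, \label{lin}
\end{align}
where the known matrix $B(\beta)$ is linear in $(\beta_2,\beta_3)$.

A large dense network reveals the law of $p_i$ for each type. Call two structures \emph{observationally equivalent} if these laws agree.

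\begin{theorem}\label{id}
\textbf{(Identification)} Suppose that $\beta\neq0$ and $\bar Z(q)$ has full column rank. Suppose that one closed interval of length $2R$ lies in the support of $A_i+\theta_{st}$ given $X_i=s$, for all $s,t$.
\begin{enumerate}
\item[(a)] Every observationally equivalent structure has the same $\beta^\circ$.
\item[(b)] If every $\mu_s$ has full support, then $F$ and $\mu$ are identified up to a common location and scale if and only if two nonzero contrasts have an irrational ratio.
\end{enumerate}
\end{theorem}
\begin{proof}See the Appendix.\end{proof}

Thus $\beta^\circ$ can be identified when $F$ is not, and the estimator below does not estimate $F$. Some dispersion is needed: if the $\mu_s$ are degenerate, the only information about $D\theta$ is ordinal. The rank condition is needed even for known $F$, since a null vector of $\bar Z(q)$ can be added to $\beta$ and offset by shifting the $\mu_s$. It requires $\dim\beta\leq T(T-1)$. In particular, it fails with two types and three parameters, as in the simulation design of Wu (2024).

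\section{Estimation}

\emph{Step 1. Beliefs.} Let $\hat p_{it}=S_{it}/(\rho m_{X_it})$. Let $\hat q_s=(\hat q_{st})_t$ and $\hat\Sigma_s$ be the sample mean and covariance matrix of $\hat p_i$ among agents of type $s$.

\emph{Step 2. Curves.} I estimate $f_e$ by a local polynomial regression that corrects for the binomial noise in the regressor. Define
\begin{align*}
H_n=\begin{cases}\sqrt{d\ln n},&d\geq\ln n,\\[2pt] \ln n\,/\,\{1+\ln(d^{-1}\ln n)\},&1\leq d<\ln n.\end{cases}
\end{align*}
Fix an integer $\ell\geq0$ and a constant $c_0>0$. Let $J$ be the smallest odd integer at least $c_0H_n$; the bandwidth is $1/J$. For $0\leq j\leq2\ell$, put
\begin{align*}
K_j(z)=(Jz)^j\left(\frac{\sin(J\arcsin(z/2))}{Jz/2}\right)^{2\ell+4}.
\end{align*}
Because $J$ is odd, $K_j$ is a polynomial, of degree at most $(2\ell+4)J$.

Fix $e=(s,t,u)$. Expand $K_j(p_{iu}-x)$ in powers of $p_{iu}$ and replace $p_{iu}^k$ by $(S_{iu})_k/\{\rho^k(m_{su})_k\}$, where $(m)_k=m(m-1)\cdots(m-k+1)$. The result, $\hat K_{ij}(x)$, is unbiased for $K_j(p_{iu}-x)$ given $A_i$. For $0\leq j,k\leq\ell$, let
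\begin{align*}
\hat\Gamma_{jk}(x)=\frac J{n_s}\sum_{i:X_i=s}\hat K_{i,j+k}(x),\qquad \hat g_j(x)=\frac J{n_s}\sum_{i:X_i=s}\hat K_{ij}(x)\hat p_{it}.
\end{align*}
Define $\hat f_e(x)$ as the first entry of $\hat\Gamma(x)^{-1}\hat g(x)$, truncated to $[0,1]$. Generalized inverses are used if a sample matrix is singular.

\emph{Step 3. Contrasts.} Fix $p^*\in(0,1)$. Start at $x=p^*$ and make $n$ moves according to
\begin{align*}
x\longmapsto\begin{cases}\max\{\hat f_e(x),x\}&\text{if }x\leq p^*\quad\text{(an up move)},\\ \min_{e'}\hat f_{e'}(x)&\text{if }x>p^*\quad\text{(a down move)}.\end{cases}
\end{align*}
On the scale $F^{-1}$, an up move has length about $\Delta_e^+=\max\{\Delta_e,0\}$, and a down move has length about $R$. If there are $N_e$ down moves, then $\hat r_e=N_e/(n-N_e)$ estimates $\Delta_e^+/R$. Put $\hat\Delta_{st}=\hat r_{(s,t,1)}-\hat r_{(s,1,t)}$ for $t\geq2$.

\emph{Step 4. Payoffs.} Regress $\hat\Delta$ on $\bar Z(\hat q)$ by least squares, and normalize the coefficient vector to unit length. Call the result $\hat\beta$. Repeating this with weight matrix $\hat\Omega^{-1}$ gives $\hat\beta_{\rm eff}$, where
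\begin{align*}
\hat\Omega=B(\hat\beta)\,\mathrm{diag}_s(n\hat\Sigma_s/n_s)\,B(\hat\beta)'.
\end{align*}
No step requires solving the game.

\section{Asymptotic Analysis}

The $C^\alpha$ norm of a function bounds its derivatives of orders $0$ through $\lceil\alpha\rceil-1$ and the H\"older constant of the last one, with exponent $\alpha-\lceil\alpha\rceil+1$. Thus $\alpha=1$ means Lipschitz.

\begin{assumption}\label{a3}
\textbf{(Regularity)} Let $\alpha\geq1$ and $L>1$. Put $x^*=F^{-1}(p^*)$ and $I=[x^*-R-1/L,\ x^*+R+1/L]$.
\begin{enumerate}
\item[(a)] $n_s\geq n/L$ for all $s$, $1/L\leq\|\beta\|\leq L$, and $\|\bar Z(q)b\|\geq\|b\|/L$ for all $b$.
\item[(b)] For all $s,t$, the law of $A_i+\theta_{st}$ given $X_i=s$ has a density on $I$ between $1/L$ and $L$.
\item[(c)] On $I+[-R,R]$, the $C^\alpha$ norm of $F$ is at most $L$, and $F(y)-F(x)\geq(y-x)/L$ for $x<y$.
\end{enumerate}
\end{assumption}

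Let $\mathcal M_n(\alpha,L)$ be the class of such structures. Suppose that $F$ is locally $C^\alpha$ and that $F$ and the $\mu_s$ have positive continuous densities on $\mathbb R$. Then (b) and (c) hold for any choice of $p^*$ once $L$ is large.

From now on $d\geq1$, $1\leq\alpha\leq\ell+1$ and $c_0\leq\bar c$, where $\bar c>0$ depends only on $\ell$ and is given in Lemma \ref{kernel}. The estimator does not use $\alpha$ or $L$.

\begin{lemma}\label{contrast}
Uniformly over $\mathcal M_n(\alpha,L)$,
\begin{align*}
\hat\Delta=D\theta/R+O_p(H_n^{-\alpha})+o_p(n^{-1/2}).
\end{align*}
\end{lemma}
\begin{proof}See the Appendix.\end{proof}

\begin{theorem}\label{upper}
\textbf{(Rate of Convergence)} Uniformly over $\mathcal M_n(\alpha,L)$,
\begin{align*}
\|\hat\beta-\beta^\circ\|=O_p\big(n^{-1/2}+H_n^{-\alpha}\big).
\end{align*}
\end{theorem}
\begin{proof}See the Appendix.\end{proof}

To state the limit distribution, let $\Sigma_s=\mathrm{Var}(p_i\mid X_i=s)$ and define
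\begin{gather*}
\Sigma=\mathrm{diag}_s(n\Sigma_s/n_s),\qquad \Omega=B(\beta^\circ)\Sigma B(\beta^\circ)',\\
\Pi=\Id-\beta^\circ\beta^{\circ\prime},\qquad V=\Pi(\bar Z'\Omega^{-1}\bar Z)^{-1}\Pi.
\end{gather*}
Along convergent sequences, the same symbols denote the limits. The lower bounds are local to a reference sequence of the following kind.

\begin{assumption}\label{a4}
\textbf{(Reference Sequence)}
\begin{enumerate}
\item[(a)] The primitives $(\beta_0,F_0,\mu_0)$ are fixed, $n_s/n\to\pi_s$, the equilibria satisfy $q_n\to q_0$, and the structures eventually lie in $\mathcal M_n(\alpha,L_0)$.
\item[(b)] $\beta_{02}\neq0$, $\beta_{02}+\beta_{03}\neq0$, and every limit $\Sigma_s$ is nonsingular.
\item[(c)] The limiting contrasts $\Delta_e$ are pairwise distinct.
\end{enumerate}
\end{assumption}

Under (b), the matrix $\beta_{02}\Id+\beta_{03}\mathbf 1\pi'$ is invertible. Hence $B(\beta_0)$ has full row rank and $\Omega$ is nonsingular. For logistic $F_0$, nonsingularity of $\Sigma_s$ follows from (a) and (c), because distinct translates of the logistic function have different poles.\footnote{Such sequences exist for every $T\geq3$. Take logistic $F_0$, normal $\mu_s$, $\beta_{01}=1$, and a scalar $W_{st}$ with distinct entries in each row. Take small positive $\beta_{02},\beta_{03}$. The rank condition and (c) hold for all $q$ outside a proper algebraic set. Choose such a $q_0$ close to the link probabilities of the nonstrategic model. Multiplying the density of $\mu_s$ by an affine function of $p_i$ close to one makes $q_0$ solve the limit of (\ref{eq}). The equilibrium map is a contraction, so $q_n\to q_0$.}

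\begin{theorem}\label{eff}
\textbf{(Efficiency)}
\begin{enumerate}
\item[(a)] Suppose $d\ln n/n^{1/\alpha}\to\infty$. Take any sequence in $\mathcal M_n(\alpha,L)$ along which $\beta,q,n_s/n,\Sigma_s$ converge and the limit $\Omega$ is nonsingular. Then
\begin{align*}
\sqrt n(\hat\beta_{\rm eff}-\beta^\circ)\xrightarrow{d}N(0,V),
\end{align*}
and the plug-in estimator of $V$ is consistent.
\item[(b)] Under Assumption \ref{a4}(a) and (b), $V$ is a lower bound even when $F=F_0$ is known. Precisely, for each vector $h$ and all large $n$, there is a structure in $\mathcal M_n(\alpha,2L_0)$ with $F=F_0$ and $\beta_{n,h}=\beta_0+h/\sqrt n$. These structures have the same limits as the reference sequence, and
\begin{align*}
\sup_{\mathcal H\text{ finite}}\ \liminf_{n\to\infty}\ \max_{h\in\mathcal H}\ \E_h\,\mathcal L\big(\sqrt n(\tilde\beta-\beta_{n,h}^\circ)\big)\geq\E\,\mathcal L\big(N(0,V)\big)
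\end{align*}
for every estimator $\tilde\beta$ and every bounded continuous loss $\mathcal L\geq0$ with convex symmetric sublevel sets.
\end{enumerate}
\end{theorem}
\begin{proof}See the Appendix.\end{proof}

Part (a) applies to the sequences in part (b), so $\hat\beta_{\rm eff}$ attains the bound when the degree condition holds. The next theorem shows that the order $n^{1/\alpha}/\ln n$ in that condition cannot be lowered by any estimator.

\begin{theorem}\label{lower}
\textbf{(Minimax Lower Bound)} Let Assumption \ref{a4} hold, let $a$ be a vector not proportional to $\beta_0$, and let $\eta_0>0$. There are $L,c>0$ such that, for every sequence $\rho_n$ with $d\geq1$,
\begin{align*}
\liminf_{n\to\infty}\ \inf_{\tilde\beta}\ \sup\ \Pr\Big(|a'(\tilde\beta-\beta^\circ)|\geq c\,(n^{-1/2}+H_n^{-\alpha})\Big)\geq\frac14.
\end{align*}
The infimum is over all estimators. The supremum is over structures in $\mathcal M_n(\alpha,L)$ with $\|\beta-\beta_0\|+\|F-F_0\|_\infty\leq\eta_0$.
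\end{theorem}
\begin{proof}See the Appendix.\end{proof}

The proof adds to $F$ an oscillation of wavelength about $H_n^{-1}$ and height about $H_n^{-\alpha}$. The link counts cannot resolve positions within one wavelength. After a bounded reweighting of the fixed effects, a suitable oscillation imitates a change of $\beta$ in any prescribed direction, while beliefs stay exactly in equilibrium.

For comparison, suppose $F$ is known to be logistic. Then, among agents of type $s$,
\begin{align*}
\exp(\Delta_{(s,t,u)})=\E[\hat p_{it}(1-\hat p_{iu})]\big/\E[\hat p_{iu}(1-\hat p_{it})].
\end{align*}
Both products have bounded variance when $d\geq1$. Their sample means, followed by Step 4, therefore estimate $\beta^\circ$ at rate $n^{-1/2}$. So the logit assumption improves the rate when $d\ln n/n^{1/\alpha}\to0$. When this ratio diverges and Assumption \ref{a4}(a) and (b) hold, it does not even improve the asymptotic variance.

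\section{Conclusion}

In this game, sufficiently dispersed private heterogeneity can replace a parametric assumption on the shocks, although all covariates are discrete. Over the classes considered here, root-$n$ estimation without that assumption is possible exactly when the expected degree is at least of order $n^{1/\alpha}/\ln n$. Above this threshold, and under nondegeneracy, there is no loss of efficiency.

The results are asymptotic, and I have not studied finite-sample performance. For $\alpha=1$ the efficiency result holds by a logarithmic margin, so additional smoothness is likely to matter in applications. Continuous types, and payoffs that are not additive across an agent's own links, are not covered.

\appendix
\section*{Appendix}
\setcounter{section}{1}

The letters $C$ and $c$ denote positive constants that do not depend on $n$ or $\rho$ and may change between lines.

\subsection{Lemmas}

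Lemma \ref{kernel} is used for the upper bound, and Lemmas \ref{periodic} and \ref{spline} for the lower bound.

\begin{lemma}\label{kernel}
Let $\gamma=1/(16\ell+18)$. There are $\bar c,C>0$, depending only on $\ell$, with the following property. Suppose $c_0\leq\bar c$, $d\geq1$, $\min_sn_s\geq n/L$, and $n$ is large. Then, for $0\leq j\leq2\ell$, $k\geq0$, $z\in[-1,1]$ and $x\in[0,1]$,
\begin{gather}
|K_j^{(k)}(z)|\leq C(CJ)^k(1+J|z|)^{j-2\ell-4},\label{k1}\\
\|\hat K_{ij}(x)\|_4+J^{-1}\|\hat K_{ij}'(x)\|_4\leq Cn^{\gamma/2}(1+J|p_{iu}-x|)^{-4},\label{k2}
\end{gather}
where $\|\cdot\|_4$ is the $L^4$ norm conditional on $A_i$.
\end{lemma}

\begin{proof}
Up to sign, $\sin(J\arcsin w)$ is the Chebyshev polynomial $\mathcal T_J(w)$. For complex $w$,
\begin{align*}
|\mathcal T_J(w)|\leq\exp(J|\mathrm{Im}\arccos w|)\leq\exp\big(CJ\,\mathrm{dist}(w,[-\tfrac12,\tfrac12])\big).
\end{align*}
The second inequality holds because $\arccos$ is analytic near this interval, real on it, and has an imaginary part of logarithmic growth. Using the maximum principle on $|w|\leq1/J$, it follows that
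\begin{align*}
|K_j(w)|\leq C\exp(CJ|w-z|)(1+J|w|)^{j-2\ell-4}.
\end{align*}
Since $1+J|z|\leq(1+J|w|)\exp(J|w-z|)$, the factor $1+J|w|$ can be replaced by $1+J|z|$ after enlarging $C$. Cauchy's estimate on the circle $|w-z|=k/J$ gives (\ref{k1}).

Now let $S=\sum_{l=1}^m\xi_l$ with independent $\xi_l\sim\mathrm{Bernoulli}(\rho p)$, and suppose $d'=\rho m\geq d$. Let $P$ be a polynomial of degree at most $bJ\leq m$ with $|P^{(k)}(p)|\leq(bJ)^k$ for all $k$, where $b\geq1$. Let $E_k$ be the $k$th elementary symmetric polynomial in the variables $Y_l=\xi_l/\rho-p$. The unbiased estimator of $P(p)$ is
\begin{align*}
\hat P=\sum_kP^{(k)}(p)E_k/(m)_k.
\end{align*}
Indeed, both sides are symmetric multi-affine polynomials in $(\xi_l/\rho)_l$ that equal $P(y)$ when all arguments equal $y$, and such a polynomial is unique.

For complex $w$ with $|w|=\rho\zeta$, we have $\E Y_l=0$ and $\E|wY_l|^k\leq\rho\zeta^k$ for $k\geq2$. Hence $\E|1+wY_l|^4\leq1+8\rho(\zeta^2+\zeta^4)$. Apply Cauchy's formula and Minkowski's inequality to $\prod_l(1+wY_l)=\sum_kE_kw^k$. This gives
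\begin{align*}
\|E_k\|_4\leq(\rho\zeta)^{-k}\exp\{2d'(\zeta^2+\zeta^4)\}.
\end{align*}
Since $(m)_k\geq(m/3)^k$,
\begin{align*}
\|\hat P\|_4\leq\exp\{2d'(\zeta^2+\zeta^4)\}\sum_{k\leq bJ}\Big(\frac{3bJ}{d'\zeta}\Big)^k.
\end{align*}
If $J\leq d'$, take $\zeta=6bJ/d'$ to get the bound $2\exp(C_bJ^2/d')$. If $J>d'$, take $\zeta=1$ to get $2\exp\{C_bJ(1+\ln(J/d'))\}$.

For $c_0\leq1/2$ and large $n$, we have $J\leq2c_0H_n\leq H_n$. By the definition of $H_n$, the applicable bound is then at most $2n^{2C_bc_0}$. By (\ref{k1}), this applies to suitable multiples of $K_j(\cdot-x)$ and $J^{-1}K_j'(\cdot-x)$, with $b$ depending only on $\ell$. Taking $\bar c=\min\{1/2,\gamma/(4C_b)\}$ proves (\ref{k2}).
\end{proof}

Call $\omega\in\mathbb R^r$ \emph{$\kappa$-separated} if the numbers $0$ and $\omega_j-\omega_k$, $j\neq k$, are at mutual distance greater than $\kappa$ modulo one. For $x\in\mathbb R^r$, write $[x]=x-x_1\mathbf 1$.

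\begin{lemma}\label{periodic}
Let $v\in\mathbb R^r$, $r\geq2$, and let $\omega^+,\omega^-$ be $\kappa$-separated. There are smooth $1$-periodic functions $\phi_\pm$ with $\|\phi_\pm^{(m)}\|_\infty\leq C(m,r,\kappa)\|v\|$ for all $m\geq0$ and the following property. Put
\begin{align*}
\Psi_\pm(y)=\big(\pm v_j+\phi_\pm(y+\omega_j^\pm)\big)_{j\leq r},
\end{align*}
and let $\nu_\pm$ be the law of $[\Psi_\pm(y)]$ for $y$ uniform on $[0,1]$. Then $C^{-1}\nu_-\leq\nu_+\leq C\nu_-$, with $C=C(r,\kappa)$.
\end{lemma}

\begin{proof}
Let $\mathcal G$ be the graph whose vertices are the $r\times r$ matrices with entries in $\{-3,\dots,3\}$. Two matrices are adjacent if they differ by one in a single entry. Fix a smooth nondecreasing $\sigma:[0,1]\to[0,1]$ that vanishes near $0$ and satisfies $\sigma(1-\tau)=1-\sigma(\tau)$.

To an edge $\{Y^0,Y^1\}$, attach the law of $[\{Y^0+\sigma(\tau)(Y^1-Y^0)\}v]$ for uniform $\tau$. This law does not depend on the direction of travel, and it has atoms at the images of both endpoints. Let $\lambda$ be the sum of these laws over all edges. It suffices to obtain $c\lambda\leq\nu_\pm\leq C\lambda$.

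Fix a sign and drop it from $\omega$. Take a closed walk in $\mathcal G$ that starts at $\pm\Id$ and uses every edge. Parametrize it as $Y(\tau)$, $0\leq\tau\leq\kappa$, giving each step an equal time slot and crossing each edge with profile $\sigma$. Define, modulo one,
\begin{align*}
\phi_\pm(\omega_k+\tau)=\big(\{Y(\tau)\mp\Id\}v\big)_k,\qquad 0\leq\tau\leq\kappa,\quad k\leq r,
\end{align*}
and $\phi_\pm=0$ elsewhere. The arcs are disjoint and $\phi_\pm$ vanishes near their endpoints, so the derivative bounds hold. By separation, every $y$ falls in exactly one of three cases.

First, if $y\in[0,\kappa]$, then $\Psi_\pm(y)=Y(y)v$. This range of $y$ contributes a measure between $c\lambda$ and $C\lambda$.

Second, suppose $y=\omega_k-\omega_j+\tau$ with $j\neq k$ and $\tau\in[0,\kappa]$. Then $\Psi_\pm(y)=\tilde Y(\tau)v$, where $\tilde Y(\tau)$ is $\pm\Id$ with row $k$ of $Y(\tau)\mp\Id$ added to its row $j$. In each time slot, $\tilde Y$ either rests at an integer matrix or changes one entry by one with profile $\sigma$. Its row $j$ has entries in $[-4,4]$, and its other rows have entries in $[-1,1]$. So within a slot, all values taken in a given column lie in an interval of length five. Subtracting an integer from each column moves the whole slot onto a vertex or an edge of $\mathcal G$. This changes $\tilde Yv$ by a multiple of $\mathbf 1$ and leaves $[\tilde Yv]$ unchanged. These values of $y$ therefore contribute at most $C\lambda$.

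For all other $y$, $\Psi_\pm(y)=\pm v$. This is the image of the vertex $\pm\Id$, so it also contributes at most $C\lambda$.
\end{proof}

The last lemma is the classical polynomial reproduction property of splines (Schoenberg, 1946).

\begin{lemma}\label{spline}
Let $b_k$ be the density of a sum of $k\geq2$ independent uniform variables on $[-\delta/2,\delta/2]$. For every $x$ and every polynomial $P$ of degree less than $k$,
\begin{align*}
\delta\sum_{j\in\mathbb Z}b_k(x+j\delta)P(x+j\delta)=\int b_kP.
\end{align*}
\end{lemma}
\begin{proof}
The left side is continuous and $\delta$-periodic in $x$. Its Fourier coefficients are the values of the Fourier transform of $b_kP$ at $2\pi l/\delta$. They vanish for $l\neq0$, because the transform of $b_k$ has a zero of order $k$ there.
\end{proof}

\subsection{Proofs}

\begin{proof}[Proof of Theorem \ref{id}]
Mark an observationally equivalent structure with tildes, and put $\psi=\tilde F^{-1}\circ F$. Let $[x_0-R,x_0+R]$ be the interval in the statement. By (\ref{curve}) and continuity,
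\begin{align}
\psi(x+\Delta_e)-\psi(x)=\tilde\Delta_e\qquad\text{for }|x-x_0|\leq R.\label{abel}
\end{align}
Integrate from $x_0$ to $x_0+\Delta_{e'}$. With $\Psi(y)=\int_0^y\psi(x_0+x)\,dx$, this gives
\begin{align*}
\Delta_{e'}\tilde\Delta_e=\Psi(\Delta_e+\Delta_{e'})-\Psi(\Delta_e)-\Psi(\Delta_{e'}).
\end{align*}
The right side is symmetric in $e$ and $e'$. Choosing $\Delta_{e'}=R>0$ shows that $\tilde\Delta_e=\lambda\Delta_e$ for all $e$, where $\lambda>0$ because $\psi$ is increasing. Also $\tilde q=q$, since $q_s$ is the mean of $p_i$. Then (\ref{lin}) and the rank condition give $\tilde\beta=\lambda\beta$. This proves (a).

Under full support, (\ref{abel}) holds on $\mathbb R$, so every contrast is a period of $\psi(x)-\lambda x$. If two contrasts have an irrational ratio, this continuous function equals a constant $\lambda_0$. Then $\tilde F(\lambda x+\lambda_0)=F(x)$, and $\tilde A_i$ has the law of $\lambda A_i+\lambda_0$.

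Otherwise all contrasts lie in $h\mathbb Z$ for some $h>0$. Take $\psi(x)=x+(h/4\pi)\sin(2\pi x/h)$, $\tilde F=F\circ\psi^{-1}$ and $\tilde A_i=\psi(A_i+\theta_{s1})-\theta_{s1}$. With the same $\beta$ and $q$, these give the same $p_i$, although $\psi$ is not affine.
\end{proof}

\begin{proof}[Proof of Lemma \ref{contrast}]
All constants are uniform over the class. Assumption \ref{a3}(a) gives $c\leq R\leq C$. Let $I_0$ be $I$ shortened by $1/(2L)$ at each end. Fix $e=(s,t,u)$, write $f=f_e$ and $p=p_{iu}$, and consider $x\in F(I_0)$.

\emph{Step 1. Bias.} On $F(I)$, the density of $p$ lies between $L^{-2}$ and $L^2$. The point $x$ is at distance at least $1/(2L^2)$ from the complement of $F(I)$. Hence
\begin{align}
\E(1+J|p-x|)^{-2}\leq C/J.\label{mass}
\end{align}
Since $K_0\geq0$ everywhere and $K_0\geq c$ on $[-1/J,1/J]$, every vector $b$ satisfies, for large $n$,
\begin{align*}
b'\,\E\hat\Gamma(x)\,b\geq c\int_{-1}^1\Big(\sum_kb_kz^k\Big)^2dz\geq c\|b\|^2.
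\end{align*}

By Assumption \ref{a3}(c), $f$ has bounded $C^\alpha$ norm on $F(I)$. For $0\leq k\leq\ell$, let $\lambda_k=f^{(k)}(x)/(k!J^k)$ if $k<\alpha$, and $\lambda_k=0$ otherwise. Then $\lambda_0=f(x)$, $|\lambda_k|\leq C/J$ for $k\geq1$, and
\begin{align*}
\Big|f(p)-\sum_k\lambda_kJ^k(p-x)^k\Big|\leq C|p-x|^\alpha.
\end{align*}
For $p$ outside $F(I)$, this inequality holds because $0\leq f\leq1$. Given $A_i$, the variables $\hat K_{ij}(x)$ and $\hat p_{it}$ are independent and unbiased. By (\ref{k1}) and (\ref{mass}), for $j\leq\ell$,
\begin{align*}
|\E(\hat g-\hat\Gamma\lambda)_j|\leq CJ^{1-\alpha}\,\E(1+J|p-x|)^{j+\alpha-2\ell-4}\leq CJ^{-\alpha}.
\end{align*}

\emph{Step 2. Sampling error.} Let $\zeta_i(x)$ be either $\hat K_{ij}(x)$ or $\hat K_{ij}(x)J\{\hat p_{it}-f(x)\}$. Both are absolutely continuous in $x$. Conditionally on $A_i$, we have $J\|\hat p_{it}-p_{it}\|_4\leq CJ/\sqrt d\leq C\ln n$. Since $f$ is Lipschitz on $F(I)$ and bounded elsewhere, (\ref{k2}) gives, for almost every $x$,
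\begin{align*}
\|\zeta_i(x)\|_4+J^{-1}\|\zeta_i'(x)\|_4\leq Cn^\gamma(1+J|p-x|)^{-1}.
\end{align*}
Put $\xi(x)=(J/n_s)\sum_{i:X_i=s}\{\zeta_i(x)-\E\zeta_i(x)\}$. Independence across agents and (\ref{mass}) give
\begin{align*}
\E\xi(x)^4+J^{-4}\E\xi'(x)^4\leq Cn^{4\gamma}\Big(\frac{J^3}{n^3}+\frac{J^2}{n^2}\Big)\leq Cn^{4\gamma}\frac{J^2}{n^2}.
\end{align*}
On $F(I_0)$ we have $\sup\xi^4\leq C\int(\xi^4+|\xi|^3|\xi'|)$. H\"older's inequality therefore yields
\begin{align*}
\sup|\xi|=O_p(\tau_n),\qquad\tau_n=n^{\gamma-1/2}J^{3/4}.
\end{align*}
Here $\tau_n\to0$, because $J\leq\sqrt{n\ln n}$ and $\gamma<1/8$. So $\sup_x\|\hat\Gamma(x)^{-1}\|\leq C$ with probability tending to one.

Next, write
\begin{align*}
(\hat g-\hat\Gamma\lambda)_j=\frac J{n_s}\sum_{i:X_i=s}\hat K_{ij}(x)\{\hat p_{it}-f(x)\}-\sum_{k\geq1}\hat\Gamma_{jk}\lambda_k.
\end{align*}
Both terms are within $O_p(\tau_n/J)$ of their means, uniformly in $x$. If $J\geq n^{8\gamma}$, then $\tau_n/J\leq n^{-1/2-\gamma}$. Otherwise $\tau_n/J\leq n^{\gamma-1/2}\leq J^{-\alpha}$, because $\gamma(8\alpha+1)\leq1/2$. Together with Step 1, this proves
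\begin{align*}
\eta:=\max_e\sup_{x\in F(I_0)}|\hat f_e(x)-f_e(x)|=O_p(J^{-\alpha}+n^{-1/2-\gamma}).
\end{align*}

\emph{Step 3. Counting moves.} Work on the event $L\eta\leq\min\{R,1/(2L)\}$, whose probability tends to one. Measure positions by $F^{-1}(x)-x^*$. By Assumption \ref{a3}(c), an up move from a point of $F(I_0)$ has a nonnegative displacement within $L\eta$ of $\Delta_e^+$. A down move has a nonpositive displacement within $L\eta$ of $\min_{e'}\Delta_{e'}=-R$.

By induction, the position stays in $[-R-L\eta,R+L\eta]$, so the iteration never leaves $F(I_0)$. Summing the displacements gives
\begin{align*}
|(n-N_e)\Delta_e^+-N_eR|\leq(n+1)L\eta+R.
\end{align*}
Thus $N_e/n=\Delta_e^+/(\Delta_e^++R)+O(\eta+1/n)$, and the leading term is at most $1/2$. It follows that $\hat r_e=\Delta_e^+/R+O_p(\eta+1/n)$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
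Since $\mathrm{Var}(\hat p_{it})\leq1+1/d$, we have $\hat q-q=O_p(n^{-1/2})$. Write $\hat Z=\bar Z(\hat q)$, and let $\hat b$ be the unnormalized coefficient vector for a weight matrix $\Xi$. By (\ref{lin}),
\begin{align}
R\hat b-\beta=(\hat Z'\Xi\hat Z)^{-1}\hat Z'\Xi\big\{(R\hat\Delta-D\theta)-B(\beta)(\hat q-q)\big\}.\label{expand}
\end{align}
Take $\Xi=\Id$ and apply Lemma \ref{contrast} and Assumption \ref{a3}(a). Normalization removes the factor $R$ and preserves the rate, because $\|\beta\|\geq1/L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{eff}]
(a) The degree condition gives $d\to\infty$ and $H_n^{-\alpha}=o(n^{-1/2})$. So $R\hat\Delta-D\theta=o_p(n^{-1/2})$. The errors $\hat p_i-p_i$ are independent and centered, with second moments at most $T/d$. Hence $\hat\Sigma_s\to_p\Sigma_s$, and $\hat\Omega\to_p\Omega$ by Theorem \ref{upper}. Also, $\hat q_s$ differs from the sample mean of the bounded vectors $p_i$ by $o_p(n^{-1/2})$. The Lindeberg theorem gives $\sqrt n(\hat q-q)\to_dN(0,\Sigma)$.

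With $\Xi=\hat\Omega^{-1}$, equation (\ref{expand}) yields
\begin{align*}
\sqrt n(R\hat b-\beta)\xrightarrow{d}N\big(0,\|\beta\|^2(\bar Z'\Omega^{-1}\bar Z)^{-1}\big).
\end{align*}
The derivative of $\beta\mapsto\beta^\circ$ is $\Pi/\|\beta\|$, so the delta method gives the limit $N(0,V)$. Each ingredient of $V$ is consistently estimated.

(b) Evaluate $\bar Z$ and $\Sigma$ at the $n$th reference structure. For $\beta=\beta_{n,h}$, put
\begin{align*}
\lambda=-B(\beta)'\{B(\beta)\Sigma B(\beta)'\}^{-1}\bar Z(\beta-\beta_0),\qquad q=q_n+\Sigma\lambda.
\end{align*}
By (\ref{lin}), $\bar Z(q)\beta=\bar Z(q_n)\beta_0$. So the new indices differ from the old ones by a constant for each sender type.

Reweight $\mu_{0s}$ by $1+(n/n_s)\lambda_s'(p_i-q_{n,s})$, and then shift it to cancel that constant. The weight has mean one and is uniformly $1+O(n^{-1/2})$. The law of $p_i$ is the old law multiplied by this weight, and its mean is $q_s$. Hence (\ref{eq}) holds. The structure lies in $\mathcal M_n(\alpha,2L_0)$ for large $n$ and has the stated limits.

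The network is a function of $(p_i)_i$ and of independent noise whose law does not depend on $h$. It suffices to prove the bound when both are observed. The log-likelihood ratio is then
\begin{align*}
\sum_s\sum_{i:X_i=s}\ln\{1+(n/n_s)\lambda_s'(p_i-q_{n,s})\}.
\end{align*}
The summands are uniformly $O(n^{-1/2})$, and $\sqrt n\lambda$ converges to a linear function of $h$. The variance of the linear term is
\begin{align*}
n\lambda'\Sigma\lambda\to\|\beta_0\|^{-2}h'\bar Z'\Omega^{-1}\bar Zh.
\end{align*}
A second-order expansion shows that the experiment is locally asymptotically normal with information $\mathcal I=\|\beta_0\|^{-2}\bar Z'\Omega^{-1}\bar Z$.

In such an experiment, the local asymptotic minimax theorem bounds the displayed risk for a parameter with derivative $\dot\kappa$ from below by $\E\mathcal L(N(0,\dot\kappa\mathcal I^{-1}\dot\kappa'))$ (van der Vaart and Wellner, 1996, Theorem 3.11.5). Here $\dot\kappa=\Pi/\|\beta_0\|$, so the variance is $V$.
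\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
If two laws of the network are within $1/2$ in total variation, every test between them errs with probability at least $1/4$ under one of them. It therefore suffices to find two such pairs of structures, with values of $a'\beta^\circ$ separated by $cn^{-1/2}$ and $cH_n^{-\alpha}$ respectively. For each $n$, one then uses the pair with the larger separation.

Put $b=\Pi a$. The derivative of $a'\beta^\circ$ at $\beta_0$ in direction $b$ is positive. For the first pair, use the preceding proof with $h=0$ and with $h$ a small multiple of $b$. The chi-square divergence is at most $\exp(C\|h\|^2)-1$, which suffices.

The rest of the proof constructs the second pair. Write $\theta_n=Z(q_n)\beta_0\to\theta_0$ and $v=Z(q_n)b$. The vector $v$ is bounded.

\emph{Step 1. A polynomial approximation.} Let $\bar\mu_s$ be $\mu_{0s}$ conditioned on a large interval $[-M,M]$, which contains all the reference intervals $I-\theta_{n,st}$. Take a compact interval $\mathcal K$ containing all sets $[-M-2,M+2]+\theta_{0,st}$ and a unit neighborhood of $I+[-R,R]$.

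Let $Q$ be the Bernstein polynomial of $F_0$ on $\mathcal K$, of a large order $N$. It agrees with $F_0$ at the endpoints, has a positive derivative on $\mathcal K$, and converges uniformly to $F_0$ there as $N\to\infty$. Let $\bar F=Q$ on $\mathcal K$ and $\bar F=F_0$ elsewhere. The constants $M$ and $N$, and small constants $c_1$ and $c_2$, are chosen in this order and do not depend on $n$.

\emph{Step 2. The shock distributions.} Choose offsets $o_s$ such that the $T^2$ numbers $\theta_{0,st}+o_s$ have nonzero, pairwise distinct ordered differences. Generic offsets work. Indeed, an equality that held for all offsets would force a contrast to vanish or two contrasts to coincide, and Assumption \ref{a4}(c) excludes both.

Let $\kappa=T^{-8}/8$. For large $n$, there is $\delta$ with $1/\delta\in[H_n/c_1,2H_n/c_1]$ such that $((\theta_{n,st}+o_s)/\delta)_{s,t}$ is $2\kappa$-separated. To see this, note that there are at most $T^8$ conditions. Each requires $\varsigma/\delta$ to be more than $2\kappa$ from the integers, for a number $\varsigma$ bounded away from zero. Each therefore excludes a fraction $4\kappa+o(1)$ of the interval.

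Put
\begin{align*}
\epsilon=c_2\delta^\alpha,\qquad\beta^\pm=\beta_0\pm\epsilon b,\qquad\theta^\pm=\theta_n\pm\epsilon v,\qquad\omega^\pm_{st}=(\theta_{st}^\pm+o_s)/\delta.
\end{align*}
Since $\epsilon/\delta\leq c_2$, both $\omega^\pm$ are $\kappa$-separated for small $c_2$. Apply Lemma \ref{periodic} with $r=T^2$, and define
\begin{align*}
F^\pm(x)=\bar F\big(x+\epsilon\phi_\pm(x/\delta)\big).
\end{align*}
For small $c_2$, the inner map has slope between $1/2$ and $3/2$. The $C^\alpha$ norm of $\epsilon\phi_\pm(\cdot/\delta)$ is bounded.

Write $\Psi_\pm(y)=z_\pm(y)+h_\pm(y)\mathbf 1$, where $z_\pm=[\Psi_\pm]$. For a type-$s$ agent with fixed effect $A$, put $y=(A-o_s)/\delta$ and $x=A+\epsilon h_\pm(y)$. If $|x|\leq M+1$ and $n$ is large, her vector $p_i$ equals $P_s(x,z_\pm(y))$, where
\begin{align*}
P_s(x,z)=\big(Q(x+\theta_{n,st}+\epsilon z_{st})\big)_t.
\end{align*}
The map $P_s$ does not depend on the sign.

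\emph{Step 3. The fixed effects and the equilibrium.} Let $k=\lceil8N\min\{H_n,\ln n\}\rceil$, so that $k\delta\leq9Nc_1$. Let $w_s=b_k*\bar\mu_s$, with $b_k$ from Lemma \ref{spline}. Let $\E_s^*$ denote expectation over $p=P_s(x,z)$, for independent $x\sim w_s$ and $z\sim\nu_+$. Write $q_s^*$ and $\Sigma_s^*$ for the mean and covariance of $p$, and put
\begin{align*}
\chi_s(p)=1+(q_{n,s}-q_s^*)'(\Sigma_s^*)^{-1}(p-q_s^*).
\end{align*}
Then $\E_s^*\chi_s=1$ and $\E_s^*[\chi_sp]=q_{n,s}$. By uniform continuity of $F_0$, the pair $(q_s^*,\Sigma_s^*)$ is as close as desired to $(q_{0,s},\Sigma_s)$ when $M$ and $N$ are large, $c_1$ is small and $n$ is large. Since $\Sigma_s$ is nonsingular, we can arrange that $1/2\leq\chi_s\leq3/2$ on $[0,1]^T$.

Let $g_+=1$ and $g_-(y)=(d\nu_+/d\nu_-)(z_-(y))$. Both lie between $1/C$ and $C$, and $z_\pm$ maps the measure $g_\pm(y)\,dy$ on $[0,1]$ to $\nu_+$. With $x$ and $y$ the functions of $A$ from Step 2, let $\mu_s^\pm$ have density
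\begin{align*}
A\longmapsto g_\pm(y)\,w_s(x)\,\chi_s\big(P_s(x,z_\pm(y))\big).
\end{align*}
Periodicity gives, for any continuous function $\Phi$ of $p$,
\begin{align}
\int\Phi(p)\,d\mu_s^\pm=\int_0^1g_\pm(y)\Big\{\delta\sum_{j\in\mathbb Z}w_s(x_j)\,(\chi_s\Phi)\big(P_s(x_j,z_\pm(y))\big)\Big\}dy,\label{lattice}
\end{align}
where $x_j=o_s+\delta(y+j)+\epsilon h_\pm(y)$. If the sum in braces is replaced by the corresponding integral over $x$, the right side becomes $\E_s^*[\chi_s\Phi]$ for both signs.

For $\Phi=1$ and $\Phi=p_t$, the function $(\chi_s\Phi)(P_s(\cdot,z))$ is a polynomial of degree at most $2N<k$. By Lemma \ref{spline}, the replacement is then exact. Hence $\mu_s^\pm$ is a probability measure under which $p_i$ has mean $q_{n,s}$. Since $\theta^\pm=Z(q_n)\beta^\pm$, the beliefs $q_n$ are an exact equilibrium for both signs.

Both structures lie in $\mathcal M_n(\alpha,L)$ for a fixed large $L$. Indeed, for large $N$, $L$ and $n$, their intervals in Assumption \ref{a3} lie inside the reference interval $I$, at distance at least $1/(2L_0)$ from its ends. For small $c_1$, the corresponding values of $w_s$ are bounded above and below, as are $g_\pm$ and $\chi_s$. This gives part (b) of the assumption. Part (c) follows from Step 2, and part (a) from $\beta^\pm\to\beta_0$. For large $N$ and $n$, both structures are also within $\eta_0$ of $(\beta_0,F_0)$.

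\emph{Step 4. Total variation.} Now let $\Phi(p)$ be the vector of probabilities of all values of $(S_{it})_t$ given $p_i=p$. It is a polynomial in $p$. For real $p_t\in(0,1)$ and complex $\tilde p_t$, the Cauchy--Schwarz inequality gives
\begin{align*}
(|\rho\tilde p_t|+|1-\rho\tilde p_t|)^2\leq\frac{|\rho\tilde p_t|^2}{\rho p_t}+\frac{|1-\rho\tilde p_t|^2}{1-\rho p_t}=1+\frac{\rho|\tilde p_t-p_t|^2}{p_t(1-\rho p_t)}.
\end{align*}
Since $\rho m_{st}\leq Cd$, it follows that $\|\Phi(\tilde p)\|_1\leq\exp(Cd\|\tilde p-p\|^2)$ whenever all $p_t\in Q(\mathcal K)$.

Fix $x_0\in[-M,M]$ and a value $z$ of $z_\pm$. Choose $\varrho>0$ with $\max\{\varrho,\varrho^N\}=\sqrt{k/d}$. On the complex circle $|x-x_0|=\varrho$, we have $\|P_s(x,z)-P_s(x_0,z)\|\leq C\sqrt{k/d}$. Hence $\|(\chi_s\Phi)(P_s(x,z))\|_1\leq C^k$ there, with $C$ independent of $c_1$.

Suppose $k\delta\leq\varrho$. By Cauchy's estimates, the Taylor polynomial at $x_0$ of degree $k-1$ approximates this function on $|x-x_0|\leq k\delta/2$ with $\ell^1$ error at most $(Ck\delta/\varrho)^k$. For small $c_1$, we do have $k\delta\leq\varrho$, and the error is at most $n^{-2}$:
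\begin{itemize}
\item If $d\geq\ln n$, then $8N\ln n\leq k\leq9N\ln n$ and $\varrho\geq\sqrt{k/(9Nd)}$. Thus $k\delta/\varrho\leq9Nc_1$, and the error is at most $\exp(-k)\leq n^{-2}$.
\item If $d<\ln n$, let $\Lambda=1+\ln(d^{-1}\ln n)$. Then $k\geq8N\ln n/\Lambda$, so $k/d\geq8\exp(\Lambda-1)/\Lambda\geq\exp(\Lambda/2)$. Thus $\varrho\geq\exp\{\Lambda/(4N)\}$, and the error is at most $(9NCc_1)^k\exp\{-k\Lambda/(4N)\}\leq n^{-2}$.
\end{itemize}

By Lemma \ref{spline}, the lattice weights $\delta b_k(x_j-x_0)$ and the density $b_k(\cdot-x_0)$ are probability distributions on $|x-x_0|\leq k\delta/2$ that give the Taylor polynomial the same mean. Integrate over $x_0\sim\bar\mu_s$ and use (\ref{lattice}). For each sign, the law of an agent's counts is then within $2n^{-2}$ of $\E_s^*[\chi_s\Phi]$ in $\ell^1$.

Agents are independent, and the law of the network given the counts is the same in every structure. So the two laws of the network are within $O(1/n)$ in total variation. Their values of $a'\beta^\circ$ differ by at least $c\epsilon\geq cH_n^{-\alpha}$, which completes the proof.
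\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bickel, P. J. (1982). On adaptive estimation. \emph{Annals of Statistics} 10, 647--671.

Candelaria, L. E. (2020). A semiparametric network formation model with unobserved linear heterogeneity. arXiv:2007.05403.

Chamberlain, G. (2010). Binary response models for panel data: Identification and information. \emph{Econometrica} 78, 159--168.

Cosslett, S. R. (1987). Efficiency bounds for distribution-free estimators of the binary choice and the censored regression models. \emph{Econometrica} 55, 559--585.

Delaigle, A., J. Fan and R. J. Carroll (2009). A design-adaptive local polynomial estimator for the errors-in-variables problem. \emph{Journal of the American Statistical Association} 104, 348--359.

D'Haultf\oe uille, X. and P. F\'evrier (2015). Identification of nonseparable triangular models with discrete instruments. \emph{Econometrica} 83, 1199--1210.

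Gao, W. Y. (2020). Nonparametric identification in index models of link formation. \emph{Journal of Econometrics} 215, 399--413.

Gao, W. Y. and M. Li (2026). Single-network finite-sample inference in strategic network formation models. arXiv:2607.27505.

Gao, W. Y., M. Li and Z. Xu (2026). Tractable identification of strategic network formation models with unobserved heterogeneity. arXiv:2603.08634.

Graham, B. S. (2017). An econometric model of network formation with degree heterogeneity. \emph{Econometrica} 85, 1033--1063.

Komarova, T. (2013). Binary choice models with discrete regressors: Identification and misspecification. \emph{Journal of Econometrics} 177, 14--33.

Leung, M. P. (2015). Two-step estimation of network-formation models with incomplete information. \emph{Journal of Econometrics} 188, 182--195.

Levine, M. V. (1970). Transformations that render curves parallel. \emph{Journal of Mathematical Psychology} 7, 410--443.

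Manski, C. F. (1988). Identification of binary response models. \emph{Journal of the American Statistical Association} 83, 729--738.

Pesendorfer, M. and P. Schmidt-Dengler (2008). Asymptotic least squares estimators for dynamic games. \emph{Review of Economic Studies} 75, 901--928.

Ridder, G. and S. Sheng (2022). Two-step estimation of a strategic network formation model with clustering. arXiv:2001.03838.

Schoenberg, I. J. (1946). Contributions to the problem of approximation of equidistant data by analytic functions. \emph{Quarterly of Applied Mathematics} 4, 45--99.

van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Vinayak, R. K., W. Kong, G. Valiant and S. M. Kakade (2019). Maximum likelihood estimation for learning populations of parameters. arXiv:1902.04553.

Wu, S. (2024). Two-step estimation of network formation models with unobserved heterogeneities and strategic interactions. arXiv:2404.12581.

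Zeleneev, A. (2026). Identification and estimation of network models with nonparametric unobserved heterogeneity. arXiv:2602.06885.

\endgroup
\end{document}
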